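\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\CP}{\textsf{Closest Pair}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Constant-Factor Closest Pair and Spanners under $L_\infty$\\
in Nearly Linear Time, for Dimension $d\ge n^{0.76}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a set of $n$ points in $\reals^d$ with word-size integer coordinates, where $d$ is at most polynomial in $n$.
We study proximity problems on $S$ under the $L_\infty$ metric.
For every fixed $\eps\in(0,1)$, we give a Monte Carlo algorithm that builds a spanner of $S$ with $O(n^{1+\eps})$ edges and stretch $O(1/\eps)$ in
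\[
O\bigl(dn^{1+\eps}+n^{1.76}\bigr)
\]
time. The tradeoff between size and stretch is optimal for $d\ge n$, up to the constant in the stretch.
In the same time we obtain $O(1/\eps)$-approximations for the closest pair, all nearest neighbors and the minimum spanning tree, and an embedding of $S$ into $O(n^\eps)$-dimensional $L_\infty$ space with distortion $O(1/\eps^2)$.

For $d\ge n^{0.76}$ the running time is within a factor $O(n^\eps)$ of the input size, and for $d\le n^{1-2\eps}$ it is truly subquadratic.
The published algorithms known to us either lose a factor of order $\log\log d$ in the approximation, or take as long as multiplying an $n\times d$ matrix by a $d\times n$ matrix.
The exponent $1.76$ uses a 2026 bound for rectangular matrix multiplication. With Le Gall's 2012 bound it becomes $1.88$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The closest pair problem is as old as computational geometry, and in fixed dimension it has been well understood since the 1970s~\cite{BS76,Rabin76}.
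This paper concerns dimensions that grow polynomially with the number of points, and the metric $\|p-q\|=\max_k|p[k]-q[k]|$.
We consider the following two problems, for a set $S$ of $n$ points in $\reals^d$ and a parameter $c\ge1$.
\begin{description}
\item[Approximate \CP:] Find two distinct points of $S$ whose distance is at most $c$ times the smallest distance in $S$.
\item[\textsf{Spanner}:] Find a sparse graph on $S$, with each edge weighted by the distance between its endpoints, in which every $p,q\in S$ are joined by a path of length at most $c\|p-q\|$. We call $c$ the \emph{stretch}.
\end{description}
The shortest edge of a spanner solves the first problem. A spanner also describes all the other distances in $S$.

Bentley and Shamos~\cite{BS76} conjectured that for $d=n$ a Euclidean closest pair can be found in $O(n^2\log n)$ time, essentially the time needed to read the input.
Under $L_\infty$, exact algorithms are far from such a bound.
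Indyk \emph{et al.}~\cite{ILLP04} gave the first subcubic one for $d=n$.
Gold and Sharir~\cite{GS17} reduced the problem to a dominance product, which can currently be computed in $O(n^{2.589})$ time~\cite{Uzn26}.
They also showed that, for bounded integer coordinates, it suffices to multiply an $n\times d$ matrix by a $d\times n$ matrix.

Under $L_2$, allowing a constant approximation factor removes most of the difficulty, since a random projection reduces the dimension and hashing does the rest.
Under $L_\infty$ there have been two options.
One can round the coordinates to bounded integers and multiply matrices. This is never subquadratic, and for $d=n$ it takes $n^{9/4+o(1)}$ time~\cite{OAI26}.
Or one can use Indyk's data structure~\cite{Indyk01}, which takes about $dn^{1+\eps}$ time but has approximation factor $O(\eps^{-1}\log\log d)$.
The $\log\log d$ factor is unavoidable for decision trees of polynomial size~\cite{ACP08}.
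Under the Orthogonal Vectors Hypothesis, no fixed factor below $2$ is possible in truly subquadratic time once $d=\omega(\log n)$~\cite{DKL18}.

Dimension reduction under $L_\infty$ is possible in principle.
Matou\v{s}ek~\cite{Mat96} showed that every $n$-point metric embeds into $n^\eps$ dimensions with distortion $O(1/\eps)$.
However, his coordinates are distances to large random subsets, so evaluating them is itself a nearest neighbor problem.
White and Zhang~\cite{WZ26} showed that $n^{1+\eps}$ of the original coordinates preserve all distances within a factor $O(1/\eps)$, and used this to answer nearest neighbor queries when $d\gg n$.
Their construction starts by computing all the distances.
Andoni \emph{et al.}~\cite{APSZ26} build spanners in general metrics from an oracle for batches of approximate nearest neighbor queries; see also~\cite{KPP26} for fast decompositions of high-dimensional point sets.

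We show that, in high dimension, a constant factor and nearly linear time can be had together.
The algorithm has two main ingredients, and both are statements about tournaments.

The first is a partial dimension reduction.
We use the functions $p\mapsto\max_{k\in R}\pm(p[k]-z[k])$, where $z$ is a \emph{pivot} point and $R$ is a random set of coordinates.
If $y$ and $z$ are both far from $x$, then the functions of one of them separate the other from $x$.
Hence a few random pivots separate $x$ from most of the points that are far from it.
This lets us split $S$ into polynomially smaller sets, which overlap only slightly, and recurse.

The second ingredient performs the split, in the reduced dimension, in subquadratic time.
It rests on the fact that, in every tournament, the constant function is close to a linear combination of the indicators of a few random out-neighborhoods.

Several standard ideas are used along the way.
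Comparing two candidates on a coordinate that distinguishes them is the Scheff\'e tournament~\cite{DL01}, and White and Zhang use such coordinates under $L_\infty$~\cite{WZ26}.
The quadratic form of a tournament appears in Tverberg's proof of the Graham--Pollak theorem~\cite{Tve82}.
Our pigeonhole argument over thresholds follows~\cite{Mat96}.
Ball growing is due to Awerbuch and Peleg~\cite{AP90}, spanners are obtained from covers as in~\cite{Cohen98}, and the scales are handled in the manner of~\cite{HIM12}.
Recovering the large entries of a matrix product from random signed sums is due to Pagh~\cite{Pagh13} and Valiant~\cite{Val15}; see also~\cite{CCF04}.

\subsection{Preliminaries}\label{sec:pre}

We write $[N]=\{1,\dots,N\}$.
Throughout, $S$ consists of $n$ distinct points in $\mathbb Z^d$, and $d\le n^r$ for a fixed $r>0$.
We work on a word RAM with words of $\Omega(\log n)$ bits, and each coordinate fits in one word.
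The running times do not otherwise depend on the size of the coordinates.

An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, for any prescribed constant $c$.
The notation $O^*(\cdot)$ hides factors of the form $n^{o(1)}$.
Constants in bounds on time, size and dimension may depend on $r$ and on the fixed accuracy parameter.
Constants in bounds on stretch, approximation, distortion and diameter are absolute.
The images of points under a map are treated as distinct objects even when they coincide.

Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix. It is symmetric in its arguments.
We use Le Gall's bounds $\omega(1,1,1)<2.373$~\cite{LG14} and $\omega(1,b,1)=2$ for $b\le0.302$~\cite{LG12}.
We also use a bound of Uzna\'nski~\cite[Theorem~1.1]{Uzn26}, which builds on~\cite{OAI26}: in characteristic zero, if $a\ge b\ge c>ab/(a+b)$, then
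\[
\omega(a,b,c)\le\frac{a+b+c}{2}+\frac14\Bigl(\frac{ab}{c}+\frac{ac}{b}+\frac{bc}{a}\Bigr).
\]
We need only the special case
\begin{equation}\label{eq:mm}
\omega(1,\,0.73,\,0.54)<1.757 .
\end{equation}
All the matrices that we multiply have $O(\log n)$-bit integer entries, so these bounds apply on the word RAM.

\subsection{Our Results}\label{sec:results}

In the next three theorems $\eps\in(0,1)$ is fixed, the input is as in Section~\ref{sec:pre}, and the algorithms are randomized and correct w.h.p.

\begin{theorem}\label{thm:spanner}
An $L_\infty$ spanner of $S$ with $O(n^{1+\eps})$ edges and stretch $O(1/\eps)$ can be computed in $O(dn^{1+\eps}+n^{1.76})$ time.
\end{theorem}

For $d\ge n^{0.76}$, this is the time it takes just to evaluate $n^{1+\eps}$ distances one by one.
For $d\ge n$, stretch $\Omega(1/\eps)$ is necessary with this many edges (see Section~\ref{sec:scales}).

\begin{theorem}\label{thm:cp}
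In $O(dn^{1+\eps}+n^{1.76})$ time one can compute $O(1/\eps)$-approximations, under $L_\infty$, of the closest pair of $S$, of the nearest neighbor of every point, and of the minimum spanning tree.
If $S$ is colored red and blue, the same holds for the nearest blue neighbor of every red point.
All pairwise distances can be approximated within a factor $O(1/\eps)$ in $O(dn^{1+\eps}+n^{2+\eps})$ time.
\end{theorem}

For $d=n$ we thus reach the Bentley--Shamos time bound under $L_\infty$, up to a factor $n^\eps$ in the time and a constant factor in the answer.
For every fixed $r<1$ we obtain a constant-factor approximation of the closest pair in truly subquadratic time.
We also obtain a fast form of Matou\v{s}ek's theorem.

\begin{theorem}\label{thm:embed}
An embedding of $S$ into $L_\infty$ space of dimension $O(n^\eps)$, with distortion $O(1/\eps^2)$, can be computed in $O(dn^{1+\eps}+n^{1.76})$ time.
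\end{theorem}

Without~\eqref{eq:mm}, all three theorems hold with $1.88$ in place of $1.76$.
We do not improve the running time for the exact problem, and we do not reach nearly linear time for $d$ below $n^{0.76}$.
The absolute constants in the approximation factors are large, and we have not tried to reduce them.

\section{$L_\infty$ Closest Pair and Spanners}\label{sec:main}

We first treat a single distance scale.
A \emph{$(\delta,\Delta)$-cover} of a point set is a family of subsets, called \emph{clusters}, of diameter at most $\Delta$, such that every two points at distance at most $\delta$ lie in a common cluster.
Its \emph{size} is the sum of the cardinalities of the clusters.

\begin{theorem}\label{thm:cover}
Fix $\eta\in(0,1)$. Given $X\subseteq S$ and an integer $\delta\ge1$, one can compute w.h.p.\ a $(\delta,O(\delta/\eta))$-cover of $X$ of size $O(|X|n^{2\eta})$, in $O^*\bigl(|X|n^{2\eta}(d+n^{0.759})\bigr)$ time.
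\end{theorem}

The proof begins by making the coordinates small.

\begin{observation}\label{obs:round}
Fix an integer $C\ge2$. In $O^*(|X|d)$ time one can compute a map $\varphi:X\to\{0,\dots,C\}^{O(d\log n)}$ such that, w.h.p., for all $p,q\in X$,
\[
\|p-q\|\le\delta\ \Longrightarrow\ \|\varphi(p)-\varphi(q)\|\le1,
\qquad
\|p-q\|\ge2C\delta\ \Longrightarrow\ \|\varphi(p)-\varphi(q)\|=C .
\]
\end{observation}

\begin{proof}
Repeat the following $O(\log n)$ times for each $k\in[d]$.
Divide $\mathbb Z$ into blocks of $C$ consecutive integers, and mark each block independently with probability $1/2$.
The new coordinate of $p$ is the distance from $\lfloor p[k]/\delta\rfloor$ to the union of the marked blocks, truncated at $C$.
It depends on the marks of only three blocks, so the relevant marks can be drawn after sorting.

The first implication is immediate.
If $|p[k]-q[k]|\ge2C\delta$, then the blocks of $p$ and $q$ are neither equal nor adjacent.
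With probability $1/16$, the block of $p$ is marked while the block of $q$ and its two neighbors are not.
The new coordinates are then $0$ and $C$.
\end{proof}

Next we state the two ingredients. They are proved in Sections~\ref{sec:reduce} and~\ref{sec:low}.

\begin{lemma}\label{lem:reduce}
Fix positive integers $C,\theta,j$, and put $\rho=2j\theta$ and $\lambda=d^{1/j}$.
Let $Y$ be a set of $m\le n$ points in $\{0,\dots,C\}^d$, and let $1\le u=O(m^{1/4})$.
In $O^*(m(d+\lambda u^4))$ time one can compute a set $Z\subseteq Y$ of $O(u\log n)$ pivots, all distances between $Y$ and $Z$, and a map $F:Y\to\{-C,\dots,C\}^{d'}$ with $d'=O^*(\lambda u)$, such that:
\begin{enumerate}
\item[(a)] $\|F(x)-F(y)\|\le\|x-y\|$ for all $x,y\in Y$.
\item[(b)] W.h.p., for every $x\in Y$ at distance more than $\rho$ from all the pivots, at most $2m/u$ points $y\in Y$ satisfy $\|F(x)-F(y)\|\le\theta$.
\end{enumerate}
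\end{lemma}

\begin{lemma}\label{lem:low}
Fix an integer $C\ge3$. Given $m\le n$ points in $\{-C,\dots,C\}^{d}$, one can compute w.h.p.\ a $(1,6)$-cover of them in $O^*(dm^{1.757})$ time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Put
\[
h=\lceil1000/\eta\rceil,\qquad \theta=6h,\qquad j=1000,\qquad \rho=2j\theta,\qquad C=2(\rho+h)+1 ,
\]
so that $C=O(1/\eta)$.
Replace the points by their images under Observation~\ref{obs:round}. We continue to write $d$ for the dimension, which has grown by a logarithmic factor.
It now suffices to find a $(1,C-1)$-cover, since its clusters had diameter less than $2C\delta$ originally.
Call a pair \emph{near} if its distance is at most $1$.

We apply the following recursive procedure to $Y=X$. Let $m=|Y|$.
If $m\le n^\eta$, we examine all pairs and output each near pair as a cluster.
Otherwise we perform three steps.

\emph{Step 1.} Apply Lemma~\ref{lem:reduce} with $u=2m^{0.001}$, obtaining $Z$ and $F$.

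\emph{Step 2.} Process the pivots $z\in Z$ one at a time.
For $0\le i\le h$, let $B_i$ be the set of undeleted points of $Y$ within distance $\rho+i$ of $z$.
If $B_0$ is empty, move on.
Otherwise, since $|B_h|\le m$, there is an $i<h$ with
\begin{equation}\label{eq:grow}
|B_{i+1}|\le m^{1/h}|B_i| .
\end{equation}
Output $B_{i+1}$ as a cluster, and delete $B_i$.

These clusters have diameter at most $2(\rho+h)=C-1$ and total size at most $m^{1+1/h}$.
When the first point of a near pair is deleted, both points lie in $B_{i+1}$.
It therefore remains to cover the near pairs within the set $Y'$ of surviving points.
Every point of $Y'$ is at distance more than $\rho$ from all the pivots.

\emph{Step 3.} Use Lemma~\ref{lem:low} to compute a $(1,6)$-cover $\mathcal K$ of $F(Y')$, and view its members as subsets of $Y'$.
By Lemma~\ref{lem:reduce}(a), each near pair of $Y'$ lies in a member of $\mathcal K$.

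While $Y'$ has an undeleted point $x$, do the following.
Put $B_0=\{x\}$, and let $B_{i+1}$ be the union of $B_i$ and all the undiscarded members of $\mathcal K$ that meet $B_i$.
Stop at the first $i$ that satisfies~\eqref{eq:grow}; again $i<h$.
Make $B_{i+1}$ a \emph{child} of $Y$, delete the points of $B_i$, and discard the members of $\mathcal K$ that meet $B_i$.
When all points have been deleted, recurse on every child.

An undiscarded member of $\mathcal K$ contains no deleted point, and each member is contained in the child created when it is discarded.
Hence every near pair of $Y'$ lies in a child, and by induction the output is a $(1,C-1)$-cover.
Breadth-first search constructs the children in time linear in $m$ and the size of $\mathcal K$.

We now bound the size of the output.
By~\eqref{eq:grow}, the children of $Y$ have total size at most $m^{1+1/h}$.
Each point $y$ of the child grown from $x$ satisfies $\|F(x)-F(y)\|\le6h=\theta$.
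By Lemma~\ref{lem:reduce}(b), the child has at most $2m/u=m^{0.999}$ points.
So the sets at depth $\ell$ of the recursion have at most $n^{0.999^\ell}$ points each, and the depth is bounded by a function of $\eta$.
The sets at any one depth have total size at most
\[
|X|\prod_{\ell\ge0}n^{0.999^\ell/h}=|X|\,n^{1000/h}\le|X|\,n^\eta .
\]
The same bound holds for the clusters output in Step~2 at any one depth.
Examining all pairs in the leaves takes $O(|X|n^{2\eta}d)$ time and contributes $O(|X|n^{2\eta})$ to the size.

The three steps on a set of $m$ points take time
\[
O^*\bigl(m(d+\lambda u^4+\lambda u\,m^{0.757})\bigr)=O^*\bigl(m(d+d^{0.001}n^{0.758})\bigr)=O^*\bigl(m(d+n^{0.759})\bigr).
\]
The last step holds because $d^{0.001}n^{0.758}$ is at most $n^{0.759}$ when $d\le n$, and at most $d$ otherwise.
Summing over the recursion gives the claimed time.
There are polynomially many calls, each with fresh randomness, so w.h.p.\ they all succeed.
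\end{proof}

\subsection{Solving the Problems at All Scales}\label{sec:scales}

Computing a cover of $S$ for every power of two would make the running time depend on the diameter of $S$.
We avoid this by arranging that each point takes part in only $O(\log n)$ scales.

\begin{proof}[Proof of Theorem~\ref{thm:spanner}]
Put $\eta=\min\{\eps,0.001\}/3$.
Let $N$ be a sufficiently large fixed power of $n$.
Choose $g\in[N]^d$ uniformly, and put $\pi(v)=\langle g,v\rangle$.
For $v\ne0$, fix all entries of $g$ except one at which $|v[k]|=\|v\|$. At most one value of that entry gives $|\pi(v)|<\|v\|/2$.
Thus, w.h.p.,
\[
\|p-q\|/2\le|\pi(p)-\pi(q)|\le dN\|p-q\|\qquad\text{for all }p,q\in S.
\]
Sort the points by $\pi$, as $p_1,\dots,p_n$, and add the path $p_1p_2\cdots p_n$ to the spanner.
With $P=2dN$, each edge of this path between $p_a$ and $p_b$ has length at most $P\|p_a-p_b\|$.

For $\delta=2,4,8,\dots$, call a path edge \emph{active} if its length lies in $(\delta/(4n),\,P\delta]$.
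Let $X_\delta$ be the set of endpoints of the active edges.
Each edge is active for $O(\log n)$ values of $\delta$, so $\sum_\delta|X_\delta|=O(n\log n)$.
For each nonempty $X_\delta$, compute the cover of Theorem~\ref{thm:cover}, and add to the spanner a star on each cluster.
There are $O(n^{1+2\eta}\log n)$ edges in all.
The time, including the evaluation of their lengths, is $O^*(n^{1+2\eta}(d+n^{0.759}))$.
Both bounds are within those claimed.

For the stretch, take $a<b$, and choose $\delta$ with $\delta/4<\|p_a-p_b\|\le\delta/2$.
Each path edge between $p_a$ and $p_b$ is either active or of length at most $\delta/(4n)$.
The inactive ones have total length at most $\delta/4$, so at least one is active.
Let $q$ be the left endpoint of the first active edge, and let $q'$ be the right endpoint of the last.
Then $q,q'\in X_\delta$ and $\|q-q'\|\le\delta$, so $q$ and $q'$ share a cluster.
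Go along the path from $p_a$ to $q$, through the star to $q'$, and along the path to $p_b$.
This route has length $O(\delta/\eta)=O(\|p_a-p_b\|/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cp} and~\ref{thm:embed}]
Build the spanner of Theorem~\ref{thm:spanner} with $\eps/3$ in place of $\eps$.
Its shortest edge approximates the closest pair.
The shortest edge at a point gives an approximate nearest neighbor of that point.
A minimum spanning tree of the spanner approximates that of $S$, because each edge of the latter can be replaced by a spanner path.
One run of Dijkstra's algorithm, started from all the blue points at once, finds the approximate nearest blue neighbors. Running it from each point separately approximates all the distances.

For an integer $t\ge1$, Matou\v{s}ek~\cite{Mat96} embeds any $n$-point metric into $L_\infty$ space of dimension $O(tn^{1/t}\log n)$ with distortion at most $2t-1$.
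Each coordinate is the distance to a random subset, sampled at a prescribed rate, and the construction succeeds w.h.p.\ for a suitable constant in the dimension.
Apply it to the shortest-path metric of the spanner, with $t=\lceil3/\eps\rceil$.
Each coordinate costs one run of Dijkstra's algorithm, for a total of $O(n^{1+\eps})$ time.
The two distortions multiply to $O(1/\eps^2)$.
\end{proof}

\paragraph{Optimality of the stretch.}
The usual girth argument applies when $d\ge n$.
For each fixed $\gamma\ge3$, there are $n$-vertex graphs of girth at least $\gamma$ with $\Omega(n^{1+1/\gamma})$ edges~\cite{ES63}.
Truncate the graph metric at $\gamma$, and embed it isometrically in $\mathbb Z^n$ by sending each vertex to its vector of distances.
In a spanner of stretch less than $\gamma-1$, replace each edge of length less than $\gamma$ by a shortest path of the graph.
By the girth condition, these paths include every edge of the graph, so the spanner has $\Omega(n^{1+1/\gamma})$ edges.
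Hence $O(n^{1+\eps})$ edges force stretch $\Omega(1/\eps)$.

\section{Reducing the Dimension for Small Integer Coordinates}\label{sec:reduce}

In this section we prove Lemma~\ref{lem:reduce}. Recall that $\rho=2j\theta$ and $\lambda=d^{1/j}$.

We first choose a family $\mathcal R$ of sets of coordinates.
For every power of two $a\le d$, we include $\Theta(\min\{d/a,\lambda\}\log n)$ independent sets, each formed by $a$ independent uniform draws from $[d]$.
Thus
\begin{equation}\label{eq:family}
|\mathcal R|=O^*(\lambda),\qquad\sum_{R\in\mathcal R}|R|=O^*(d).
\end{equation}
The \emph{spread} of a triple of points in coordinate $k$ is the difference between the largest and the smallest of their $k$-th coordinates.

\begin{lemma}\label{lem:isolate}
W.h.p.\ the following holds for every triple of points of $Y$, not necessarily distinct, of diameter more than $\rho$.
There are $R\in\mathcal R$, $k\in R$ and $t\ge0$ such that the spread exceeds $t+2\theta$ in coordinate $k$, and is at most $t$ in all other coordinates of $R$.
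\end{lemma}

\begin{proof}
Fix a triple, and let $N_i$ be the set of coordinates with spread more than $2i\theta$.
We have $|N_j|\ge1$ and $|N_0|\le d=\lambda^j$, so $|N_{i+1}|\ge|N_i|/\lambda$ for some $i<j$.
Put $t=2i\theta$, and let $a$ be the power of two with $d/(2|N_i|)<a\le d/|N_i|$.
Consider the event that exactly one of $a$ draws lands in $N_i$, and that this draw lies in $N_{i+1}$. Its probability is
\[
\frac{a|N_{i+1}|}{d}\Bigl(1-\frac{|N_i|}{d}\Bigr)^{a-1}
\ge\frac{a|N_{i+1}|}{ed}
\ge\frac1e\max\Bigl\{\frac ad,\frac1{2\lambda}\Bigr\}.
\]
So w.h.p.\ the event occurs for one of the sets drawn for this $a$.
A union bound over the triples completes the proof.
\end{proof}

Assume from now on that $\mathcal R$ has this property.
For $z\in Y$, $R\subseteq[d]$ and $\sigma\in\{-1,1\}$, define
\[
f_{z,R,\sigma}(p)=\max_{k\in R}\ \sigma\bigl(p[k]-z[k]\bigr).
\]
These functions are $1$-Lipschitz and take values in $\{-C,\dots,C\}$.
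We say that $z$ \emph{separates $y$ from $x$} if $|f_{z,R,\sigma}(x)-f_{z,R,\sigma}(y)|>\theta$ for some $R\in\mathcal R$ and some $\sigma$.

\begin{lemma}\label{lem:duel}
Let $y,z\in Y$, possibly equal, both be at distance more than $\rho$ from $x\in Y$.
Then $z$ separates $y$ from $x$, or $y$ separates $z$ from $x$.
\end{lemma}

\begin{proof}
Take $R,k,t$ from Lemma~\ref{lem:isolate} for the triple $x,y,z$.
We claim that, after possibly exchanging the names $y$ and $z$, there are a sign $\sigma$ and an ordering $(p,q)$ of $\{x,y\}$ with
\begin{equation}\label{eq:order}
\sigma(p[k]-q[k])>\theta\qquad\text{and}\qquad\sigma(p[k]-z[k])>t+\theta .
\end{equation}

Suppose first that one of $y[k],z[k]$ is within $\theta$ of $x[k]$, and name that point $z$.
The spread exceeds $t+2\theta$, so $y[k]$ lies on the same side of $x[k]$ and of $z[k]$, more than $t+\theta$ away from each.
Take $p=y$ and $q=x$.

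Otherwise, both $y[k]$ and $z[k]$ differ from $x[k]$ by more than $\theta$.
At least one of them is the smallest or the largest of the three values. Name that point $z$.
Let $p\in\{x,y\}$ attain the opposite extreme, and let $\sigma$ be the sign of $p[k]-z[k]$.
Then $\sigma(p[k]-z[k])$ is the spread, and $\sigma(p[k]-q[k])=|x[k]-y[k]|>\theta$.
This proves the claim.

Write $f=f_{z,R,\sigma}$. The other coordinates of $R$ have spread at most $t$, so~\eqref{eq:order} gives
\[
f(q)\le\max\bigl\{t,\ \sigma(q[k]-z[k])\bigr\}<\sigma(p[k]-z[k])-\theta\le f(p)-\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Form $Z$ by $\Theta(u\log n)$ independent uniform draws from $Y$.
The coordinates of $F$ are the functions $f_{z,R,\sigma}$, for $z\in Z$, $R\in\mathcal R$ and $\sigma=\pm1$.
Part~(a) and the bound on $d'$ are immediate.

For part~(b), fix $x$ and draw the pivots one at a time.
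Let $U$ be the current set of points that are at distance more than $\rho$ from $x$ and have not been separated from $x$ by any pivot.
By Lemma~\ref{lem:duel} and averaging, every nonempty $L\subseteq U$ has a member that separates at least $|L|/2$ points of $L$ from $x$.
Apply this to the set $L$ of members of $U$ that separate fewer than $|U|/4$ points of $U$ from $x$. We get $|L|\le|U|/2$.
Thus, while $|U|>m/u$, the next pivot removes at least a quarter of $U$ with probability at least $1/(2u)$.
By the Chernoff bound, w.h.p.\ $|U|\le m/u$ at the end.

Moreover, if more than $m/u$ points lie within distance $\rho$ of $x$, then w.h.p.\ one of them is a pivot.
A point $y$ with $\|F(x)-F(y)\|\le\theta$ either lies within distance $\rho$ of $x$ or belongs to the final set $U$.
Part~(b) follows by a union bound over $x$.

It remains to evaluate $F$.
Direct evaluation costs about $mdu$, which is too much.
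For fixed $R$ and $\sigma$, however, the values form a $(\max,+)$-product of small integers, and we compute it by matrix multiplication, as in~\cite{GS17,Zwick02}.
For each $v\in\{-C,\dots,C\}$, the number of $k\in R$ with $\sigma(p[k]-z[k])\ge v$ equals
\[
\sum_{k\in R}\sum_{b=0}^{C}\mathbf 1\bigl[p[k]=b\bigr]\cdot\mathbf 1\bigl[\sigma(b-z[k])\ge v\bigr].
\]
Over all $p\in Y$ and $z\in Z$, this is the product of an $m\times O(|R|)$ matrix and an $O(|R|)\times|Z|$ matrix.
Put $\beta=|Z|^4$, so that $\beta=O^*(u^4)=O^*(m)$.
Cut the product into products of a $\beta\times\beta$ matrix by a $\beta\times\beta^{1/4}$ matrix.
Each of these takes $O^*(\beta^2)$ time, since $\omega(1,1,1/4)=2$.
The set $R$ therefore costs $O^*((m+\beta)(|R|+\beta))=O^*(m(|R|+u^4))$.
By~\eqref{eq:family}, the total is $O^*(m(d+\lambda u^4))$.
The same computation with $R=[d]$ yields all the distances between $Y$ and $Z$.
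\end{proof}

\section{Covers in Low Dimension}\label{sec:low}

In this section we prove Lemma~\ref{lem:low}.
Let the points be $p_1,\dots,p_m$, and put $s=\lceil m^{0.27}\rceil$.

We first dispose of the crowded points.
Sample $\Theta(s\log n)$ points. For each sampled point, output as a cluster the set of points within distance $3$ of it.
Call a point \emph{heavy} if it is within distance $2$ of a sampled point.
Every pair at distance at most $1$ that contains a heavy point is now covered.
W.h.p., each of the other points has at most $m/s$ points, itself included, within distance $2$.

Next append $O(\log m)$ coordinates.
They hold three times the binary digits of $i$ if $p_i$ is heavy, and zeros otherwise.
This puts each heavy point at distance at least $3$ from all other points, and changes no other distance.
Call $(i,j)$ \emph{close} if now $\|p_i-p_j\|\le2$. Then
\begin{equation}\label{eq:degree}
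\text{every index is close to at most $m/s$ indices.}
\end{equation}
Under this assumption we will list all pairs at distance at most $1$, and output each as a cluster.
We continue to write $d$ for the dimension.

Suppose that $(i,j)$ is not close.
Let $k$ be the first coordinate with $|p_i[k]-p_j[k]|\ge3$, and put $v=\min\{p_i[k],p_j[k]\}+1$.
Let $\Gamma(i,j)$ be the one of the halfspaces $\{x:x[k]\le v\}$ and $\{x:x[k]>v\}$ that contains $p_j$.
Then $\Gamma(j,i)$ is the complement of $\Gamma(i,j)$, and $\Gamma(i,j)$ contains no point within distance $1$ of $p_i$.
Since $C$ is fixed, only $D=O(d)$ different halfspaces can occur.

Fix an input point $p$.
Put $w(i,j)=1$ if $(i,j)$ is not close and $p\in\Gamma(i,j)$, and put $w(i,j)=0$ otherwise.
Then $w$ is a tournament from which the close pairs have been removed:
\begin{equation}\label{eq:tour}
w(i,j)+w(j,i)=\mathbf 1[(i,j)\text{ is not close}].
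\end{equation}
Also, if $\|p-p_i\|\le1$, then $w(i,j)=0$ for every $j$.

Draw $T=s^2$ independent uniform indices $z_1,\dots,z_T\in[m]$. The same indices serve for all $p$.
Define integer-valued functions $g_0,\dots,g_T$ on $[m]$, which depend on $p$, by $g_0=0$ and
\begin{equation}\label{eq:rec}
g_t(i)=g_{t-1}(i)+s-x_t\,w(i,z_t),
\end{equation}
where $x_t=x_t(p)$ is $g_{t-1}(z_t)/s$ rounded towards zero.
For functions on $[m]$, write $\langle f,g\rangle=\frac1m\sum_if(i)g(i)$ and $\|f\|_2^2=\langle f,f\rangle$.

\begin{lemma}\label{lem:tournament}
If $\|p-p_i\|\le1$, then $g_T(i)=s^3$. Moreover, $\E\|g_t\|_2^2\le54s^5$ for every $t\le T$.
\end{lemma}

\begin{proof}
The first statement holds because $w(i,\cdot)=0$.
For the second, condition on $g=g_{t-1}$, and write $z=z_t$, $x=x_t$, $w_z=w(\cdot,z)$ and $\mu=\langle g,1\rangle$. Then
\begin{equation}\label{eq:expand}
\|g_t\|_2^2=\|g\|_2^2+2s\mu-2x\langle g,w_z\rangle+\|s-xw_z\|_2^2 .
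\end{equation}
By~\eqref{eq:tour},
\[
\E\bigl[2g(z)\langle g,w_z\rangle\bigr]
=\frac1{m^2}\sum_{i,j}g(i)g(j)\bigl(w(i,j)+w(j,i)\bigr)
=\mu^2-\frac1{m^2}\sum_{(i,j)\text{ close}}g(i)g(j).
\]
By~\eqref{eq:degree} and the inequality $2g(i)g(j)\le g(i)^2+g(j)^2$, this is at least $\mu^2-\|g\|_2^2/s$.
We have $|x-g(z)/s|\le1$ and $2|\langle g,w_z\rangle|\le2\|g\|_2\le s^2+\|g\|_2^2/s^2$. Hence
\[
\E\bigl[2x\langle g,w_z\rangle\bigr]\ge\frac{\mu^2}{s}-\frac{2\|g\|_2^2}{s^2}-s^2 .
\]
Since $|x|\le|g(z)|/s$, we also have $\E\|s-xw_z\|_2^2\le2s^2+2\|g\|_2^2/s^2$.
Substitute both bounds in~\eqref{eq:expand}, and use $2s\mu-\mu^2/s\le s^3$. This gives
\[
\E\|g_t\|_2^2\le\Bigl(1+\frac4{s^2}\Bigr)\E\|g_{t-1}\|_2^2+4s^3 .
\]
Therefore $\E\|g_t\|_2^2\le s^5\bigl((1+4/s^2)^t-1\bigr)\le(e^4-1)s^5<54s^5$ for $t\le s^2$.
\end{proof}

\subsection{Listing the Pairs by Rectangular Matrix Multiplication}

By Lemma~\ref{lem:tournament}, the neighbors of $p$ are large entries of the vector $g_T$.
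We find them without writing this vector down.

Put $L=\lceil\log_2(m+1)\rceil$ and $H=\lceil1000Lm/s\rceil$.
Give each $i\in[m]$ an independent uniform bucket $b_i\in[H]$ and an independent uniform sign $\xi_i$.
For $b\in[H]$ and $\ell\in[L]$, let $I_{b,\ell}$ be the set of indices in bucket $b$ whose $\ell$-th binary digit is $1$, and define
\[
A_{b,\ell}(p)=\sum_{i\in I_{b,\ell}}\xi_i\,g_T(i).
\]
For each $p$ and each bucket $b$, form the number $i$ whose $\ell$-th digit is $1$ exactly when $|A_{b,\ell}(p)|\ge s^3/2$.
If $i\in[m]$, test directly whether $\|p-p_i\|\le1$.

Suppose that $\|p-p_i\|\le1$.
The contribution of $i$ to $A_{b_i,\ell}(p)$ is $\pm s^3$ if its $\ell$-th digit is $1$, and $0$ otherwise.
By Lemma~\ref{lem:tournament} and the independence of the signs and buckets, the total contribution of the other indices has second moment at most $54ms^5/H$.
It thus reaches $s^3/2$ in absolute value with probability at most $216m/(sH)\le0.216/L$.
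So all the digits of $i$ are recovered with probability at least $3/4$.

To keep the numbers small, we abandon the run as soon as some $|x_t(p)|$ exceeds $n^3$.
Lemma~\ref{lem:tournament} gives $\E\,x_t(p)^2\le54s^3$, so this has probability at most $54ms^5/n^6=o(1)$.
All integers then have $O(\log n)$ bits.
After $O(\log n)$ independent runs, w.h.p.\ every pair at distance at most $1$ has been found.
It remains to bound the time of one run.

\paragraph{The coefficients.}
We compute $\Gamma(i,z_t)$ for all $i$ and $t$ in $O(mTd)$ time.
Let $\Phi$ be the $m\times TD$ matrix and $\Psi$ the $TD\times m$ matrix given by
\[
\Phi[i,(t,\Gamma)]=\mathbf 1[\Gamma(i,z_t)=\Gamma],\qquad
\Psi[(t,\Gamma),p]=x_t(p)\cdot\mathbf 1[p\in\Gamma].
\]
The entry of $\Phi$ is $0$ when $(i,z_t)$ is close. By~\eqref{eq:rec}, for every $p$,
\begin{equation}\label{eq:factor}
g_t(i)=ts-\sum_{t'\le t}\sum_\Gamma\Phi[i,(t',\Gamma)]\,\Psi[(t',\Gamma),p].
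\end{equation}
In particular, $x_t(p)$ is determined by row $z_t$ of $\Phi$ and the rows of $\Psi$ with $t'<t$.

We compute $\Psi$ by divide and conquer on $t$, for all $p$ simultaneously.
To process an interval of $\tau$ values of $t$, we process its first half, add the contribution of that half to the sums~\eqref{eq:factor} needed by the second half, and then process the second half.
The middle step multiplies a matrix of size at most $\tau\times\tau D$ by one of size at most $\tau D\times m$.
Cut into square products, it takes $O(Dm\tau^{1.373})$ time.
The whole recursion thus takes $O(DmT^{1.373})=O(dm^{1.742})$ time.

\paragraph{The signed sums.}
For each $(b,\ell)$, add up the rows of $\Phi$ indexed by $I_{b,\ell}$, with the signs $\xi_i$.
This gives an $HL\times TD$ matrix $\widehat\Phi$ in $O^*(mTD)$ time. By~\eqref{eq:factor},
\[
A_{b,\ell}(p)=s^3\sum_{i\in I_{b,\ell}}\xi_i-(\widehat\Phi\,\Psi)[(b,\ell),p].
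\]
The product $\widehat\Phi\,\Psi$ splits into $O^*(d)$ products of an $m^{0.73}\times m^{0.54}$ matrix by an $m^{0.54}\times m$ matrix.
By~\eqref{eq:mm}, it takes $O^*(dm^{1.757})$ time.
Testing the $mH$ decoded candidates takes $O^*(dm^{1.73})$ time.
This proves Lemma~\ref{lem:low}, and with it Theorems~\ref{thm:spanner}--\ref{thm:cover}.

To avoid~\eqref{eq:mm}, take $s=\lceil m^{0.13}\rceil$ instead.
Since $0.26<0.302\cdot0.87$, Le Gall's bound computes $\widehat\Phi\,\Psi$ in $O^*(dm^{1.87})$ time, and no other step is slower.
The exponent $0.759$ in Theorem~\ref{thm:cover} then becomes $0.872$, so the three main theorems hold with $1.88$ in place of $1.76$.

\end{document}
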